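# The optimal storage rate for adaptive reads in distributed storage systems with node failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a storage system whose nodes are available independently with probability $q$, and whose dispatcher learns the state of a node only by contacting it. Every stored symbol may be requested, and neither the alphabet nor the number of symbols per node is limited. For any prescribed tail of the number of contacts, we determine the largest rate of any code, linear or not, up to an additive error equal to the permitted loss probability. The answer is thus exact as the loss vanishes, and it is achieved by a new family of array codes. With vanishing loss and $\eta\to0$, the least mean number of contacts per degraded read at rate $q-\eta$ is asymptotically between $\pi/2$ and $2$ times $q(1-q)/\eta^2$. The order $\eta^{-2}$ remains optimal for systematic codes in which only the data must be readable.

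## I. Introduction

A distributed storage system (DSS) must answer requests while some of its nodes are down. Hellemans, Yardi and Bodas [1] analyze such a system. Each file is encoded into $d$ fragments, of which any $k$ suffice, and each request is copied to the $d$ nodes holding them. If a node is available with probability $q$, the request is lost with probability
$$\sum_{j<k}B_j(d),\qquad B_j(d)=\binom dj q^j(1-q)^{d-j}.$$
At a fixed rate $k/d$, this tends to zero only if $d$ and $k$ grow without bound. Every fragment incurs a startup time, so the request rate that the system can sustain then tends to zero too. We ask how far this trade-off between storage, loss and the number of nodes contacted can be improved, if we may code across files and stop contacting nodes as soon as decoding is possible.

Reading from few nodes is the purpose of locally recoverable codes [2]. Pyramid codes [3] and codes with hierarchical locality [4] provide nested recovery groups, so that more failures lead to larger reads. Rate bounds for codes with several disjoint recovery sets are given in [7]. The closest results for random failures are those of Mazumdar, Chandar and Wornell [5] and of Mazumdar [6]. The former show that rate $q-\eta$ requires locality $\Theta(\log(1/\eta))$. The latter shows that the erasure capacity with locality $r$ is exactly $q-q^{r+1}/(r+1)$. In both, a local read is guaranteed only when its whole recovery set is available, which near capacity is rare. The cost of all other reads is unconstrained. We know of no characterization of the optimal rate that accounts for every read.

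In this work we give one, assuming that failures are discovered by contacting nodes.

1. For every rule of the form "stop once $b_t$ of the first $t$ contacted nodes are available", we construct a code that can be read by this rule and has the largest rate possible for it (Proposition 1).
2. When every stored symbol must be readable, we give a recursion for the optimal rate under any tail constraint on the number of contacts. Its error is at most the permitted loss probability (Proposition 2). In particular, the MDS codes of [1] are essentially optimal when the worst-case number of contacts is limited.
3. When the mean is limited instead, vanishing loss is possible at every rate below $q$. We characterize the optimal trade-off and show that the cost near capacity has order $\eta^{-2}$ (Proposition 3). The same order holds when only the data must be readable, if the code is systematic or the read keeps one spare node (Proposition 4).
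4. If contacts and computation at the nodes take no time, the resulting DSS has a load and a mean download time that stay bounded as the loss vanishes (Proposition 5).

Our converse starts from the area theorem [8], whose combination with threshold behaviour is familiar from [9]. It also uses Wald's change of measure [11] and a discrete version of the inverse first-passage construction [12]. The code combines nested groups and generic parity checks, as in [3], [4], with a placement on all subsets of nodes, as in [1] and in layered regenerating codes [10]. The main new point is that groups which grow by one node at a time meet the area bound with equality, and that they realize the stopping rules which the converse singles out.

*Organization.* Section II sets up the model and the area bound. Section III contains the construction, the converse and their consequences. Section IV compares our codes with those evaluated in [1], and Section V concludes.

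## II. System Model and Preliminaries

A *code* maps a uniformly random message $W$ injectively to $M$ stored symbols from an alphabet of size $Q$. Each symbol is kept at one of finitely many nodes, called its *home*. We write $Y_i$ for the content of node $i$, and $Y_A=(Y_i)_{i\in A}$. Entropies are in base $Q$, and the *rate* is $R=H(W)/M$. The encoding, the alphabet and the placement are arbitrary.

Nodes are available independently with probability $q\in(0,1)$. To read a symbol, the dispatcher first contacts its home. If the home has failed, a *degraded read* contacts other nodes one at a time, each at most once. Its choices may depend on the symbol, on private randomness, and on which nodes were found available. It may give up at any time. It may declare success only if the symbol is a function of the contents of the available nodes it has found.

Except in Propositions 4 and 5, the requested symbol is uniform among all $M$ stored symbols. This reflects that users request data while the repair process also requests parities.

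Let $\nu$ be the number of contacts made by the degraded read. Put $\sigma=\nu$ if it succeeds and $\sigma=\infty$ otherwise. The *loss probability* and the *mean fan-out* are
$$p_l=(1-q)\,\mathbb P(\sigma=\infty),\qquad D=1+(1-q)\,\mathbb E[\nu].$$

We will run the same reader at other availabilities $p$, writing $\mathbb P_p$ and $\mathbb E_p$. Let $\xi_t$ indicate that the $t$-th node contacted in the degraded read is available, and extend the sequence by independent trials after the read ends. However the nodes are chosen, the $\xi_t$ are i.i.d. Bernoulli$(p)$. Hence $\sigma$ and $\nu$ are randomized stopping times of this sequence, defined by rules that do not depend on $p$.

Put $J_t=\xi_1+\dots+\xi_t$. On $\{J_t=j\}$, the likelihood ratio of $\mathbb P_p$ to $\mathbb P_q$ at time $t$ is
$$\Lambda_p(t,j)=\Big(\frac pq\Big)^j\Big(\frac{1-p}{1-q}\Big)^{t-j}.$$
A *boundary* is a sequence of integers $b_t\in\{0,\dots,t+1\}$, $t\ge0$. Its stopping time is
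$$\tau=\min\{t\ge 0:J_t\ge b_t\}.$$
The value $b_t=t+1$ means that the rule never stops at time $t$.

*The area bound.* We derive the form of the area theorem [8] that we need. Let $A_p$ contain each node independently with probability $p$, and let $\varphi(p)$ be the average of $H(Y_A)$ over $A=A_p$. This average is multilinear in the availabilities of the individual nodes, so
$$\varphi'(p)=\sum_i\mathbb E\,H(Y_i\mid Y_{A_p\setminus\{i\}}).\tag{1}$$
Let $e(p)$ be the probability that a uniformly chosen symbol is not determined by the nodes of $A_p$ other than its home. Then $\varphi'(p)\le Me(p)$. Since $\varphi(0)=0$ and $\varphi(1)=RM$, we obtain, for every $n$,
$$R\le\int_0^1e(p)\,dp\le\int_0^1\mathbb P_p(\sigma>n)\,dp.\tag{2}$$
The function $e$ is nonincreasing. Using $e(p)\le e(q)$ for $p\ge q$ gives
$$R\le\int_0^q\mathbb P_p(\sigma>n)\,dp+(1-q)\,\mathbb P_q(\sigma>n).\tag{3}$$

## III. Main Results

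### A code for every boundary

We first show that (2) can be met with equality for every boundary.

**Proposition 1.** *Let $b_0,\dots,b_n$ be a boundary with stopping time $\tau$, and let $Q>2^{n+1}$ be a prime power. There is an $\mathbb F_Q$-linear code on $n+1$ nodes, with $n!$ symbols per node, whose rate is*
$$\int_0^1\mathbb P_p(\tau>n)\,dp.\tag{4}$$
*Every symbol has a degraded read that makes $\min\{\tau,n\}$ contacts and succeeds when $\tau\le n$. Each available node in this read needs to return only one field element.*

*Proof.* For $0\le j\le t$ define
$$s_t(j)=\mathbb P(\tau>t\mid J_t=j),\qquad \tilde s_t(j)=\mathbb P(\tau\ge t\mid J_t=j),$$
and set both to zero for other $j$. They do not depend on $p\in(0,1)$. We have $\tilde s_0(0)=1$ and $s_t(j)=\tilde s_t(j)\mathbf 1\{j<b_t\}$. For $t\ge1$, conditioning on $\xi_t$ gives
$$t\,\tilde s_t(j)=j\,s_{t-1}(j-1)+(t-j)\,s_{t-1}(j).\tag{5}$$

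*Placement.* Index the symbols by the orderings $\pi=(\pi_0,\dots,\pi_n)$ of the nodes, and store symbol $\pi$ at node $\pi_0$. A *level-$t$ group* consists of all orderings with a given suffix $(\pi_{t+1},\dots,\pi_n)$. Its symbols are stored on the node set $V=\{\pi_0,\dots,\pi_t\}$. For $t\ge1$, fixing $\pi_t=u$ splits the group into $t+1$ level-$(t-1)$ groups, with node sets $V\setminus\{u\}$ for $u\in V$.

*Parity checks.* We construct a linear code $\mathcal C$ on each group by induction on $t$. For $A\subseteq V$, let $\mathcal C(A)$ be the subspace of codewords that vanish on all symbols stored in $A$. We will ensure that
$$\dim\mathcal C(A)=t!\sum_{j\ge|A|}s_t(j)\qquad\text{for all }A\subseteq V.\tag{6}$$

Let $\tilde{\mathcal C}$ be the direct sum of the codes on the $t+1$ subgroups, or $\mathbb F_Q$ if $t=0$. Write $a=|A|$. We claim that
$$\dim\tilde{\mathcal C}(A)=t!\sum_{j\ge a}\tilde s_t(j).\tag{7}$$
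This is immediate for $t=0$. For $t\ge1$, exactly $a$ subgroups have $a-1$ of their nodes in $A$, and the other $t+1-a$ subgroups have $a$. By induction,
$$\dim\tilde{\mathcal C}(A)=(t-1)!\Big[a\,s_{t-1}(a-1)+(t+1)\sum_{j\ge a}s_{t-1}(j)\Big].$$
Summing (5) over $j\ge a$ shows that the bracket equals $t\sum_{j\ge a}\tilde s_t(j)$. This proves (7).

Now put $r_t=t!\sum_{j\ge b_t}\tilde s_t(j)$, which is an integer by (7). We obtain $\mathcal C$ from $\tilde{\mathcal C}$ by imposing $r_t$ parity checks one after another.

At each step there are at most $2^{t+1}<Q$ current subspaces, one for each $A$. The linear functionals that vanish on a given nonzero subspace form at most a fraction $1/Q$ of all functionals. Hence some functional vanishes identically on none of the nonzero subspaces. Imposing it as a check lowers each positive dimension by exactly one. After $r_t$ steps,
$$\dim\mathcal C(A)=\Big(t!\sum_{j\ge a}\tilde s_t(j)-r_t\Big)^+=t!\sum_{a\le j<b_t}\tilde s_t(j),$$
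which is (6).

*Rate.* Our code is the one on the single level-$n$ group. By (6) with $A=\emptyset$, its rate is $\frac1{n+1}\sum_js_n(j)$. This equals (4), because $\int_0^1\binom njp^j(1-p)^{n-j}dp=1/(n+1)$.

*Reading.* If $\pi_0$ has failed, contact $\pi_1,\pi_2,\dots$ in order. Suppose $\tau=t\le n$, and consider the level-$t$ group containing $\pi$. Its set $A$ of available nodes has $|A|\ge b_t$, so $\mathcal C(A)=\{0\}$ by (6). The stored codeword restricts to a codeword of this group's code, which is therefore determined by its symbols in $A$. Symbol $\pi$ is a linear combination of these symbols, and each node returns its own part of that sum. ∎

**Remark 1.** Stopping only at time $n$, with $b_n=k$, gives the MDS rate $k/(n+1)$. Stopping only at times $r$ and $n$, with $b_r=r$ and $b_n=\lceil an\rceil$, gives a rate tending to $\int_0^a(1-p^r)\,dp$ as $n\to\infty$. For $a\uparrow q$ this is the value $q-q^{r+1}/(r+1)$ of [6].

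### The optimal rate

A *profile* is a sequence $1\ge G_0\ge G_1\ge\dots\ge0$. Let $C_n(G)$ be the supremum of the rates of all codes that have a reader with
$$\mathbb P_q(\sigma>t)\le G_t\qquad(0\le t\le n).\tag{8}$$
The loss probability that (8) permits is $(1-q)G_n$. For integers $j$, define
$$\Gamma_0(j)=G_0\mathbf 1\{j\ge0\},\qquad \Gamma_t(j)=\min\big\{G_t,\ q\,\Gamma_{t-1}(j-1)+(1-q)\,\Gamma_{t-1}(j)\big\},$$
and put
$$R_n(G)=\frac1{n+1}\sum_{j=0}^n\frac{\Gamma_n(j)-\Gamma_n(j-1)}{B_j(n)}.$$
This number can be evaluated in $O(n^2)$ arithmetic operations.

**Proposition 2.** *For every $q\in(0,1)$, every profile $G$ and every $n$,*
$$R_n(G)\le C_n(G)\le R_n(G)+(1-q)G_n.$$
*If $G_n\to0$, then $C_n(G)$ and $R_n(G)$ converge to the same limit $R(G)$.*

*Proof.* We construct a random boundary with profile $G$, show that it is optimal for all $p\le q$ simultaneously, and then apply (3) and Proposition 1.

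*The boundary.* Let $\tilde\Gamma_0(j)=\mathbf 1\{j\ge0\}$. For $t\ge1$, let $\tilde\Gamma_t(j)$ be the second term in the minimum defining $\Gamma_t(j)$. By induction, $\tilde\Gamma_t$ is nondecreasing, vanishes for $j<0$, and equals $G_{t-1}$ for $j\ge t$, where $G_{-1}=1$.

Let $\beta_t\le t$ be the least $j\ge0$ with $\tilde\Gamma_t(j)\ge G_t$. Choose $b_t\in\{\beta_t,\beta_t+1\}$ at random, independently over $t$ and of the trials, so that $\mathbb E\,\tilde\Gamma_t(b_t-1)=G_t$. Let $\tau_G$ be the resulting stopping time. Induction on $t$ gives
$$\mathbb P_q(\tau_G>t,\ J_t\le j)=\mathbb E\,\tilde\Gamma_t(\min\{j,b_t-1\})=\Gamma_t(j).$$
Thus $\mathbb P_q(\tau_G>t)=G_t$. Moreover, the $j$-th summand in $R_n(G)$ is $\mathbb P(\tau_G>n\mid J_n=j)$, so
$$R_n(G)=\int_0^1\mathbb P_p(\tau_G>n)\,dp.\tag{9}$$

*Converse.* Let $\sigma$ be any randomized stopping time satisfying (8), and put $F_t(j)=\mathbb P_q(\sigma>t,\ J_t\le j)$. Then $F_t(j)\le G_t$. Since $\xi_t$ is independent of the past,
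$$F_t(j)\le\mathbb P_q(\sigma>t-1,\ J_t\le j)=qF_{t-1}(j-1)+(1-q)F_{t-1}(j).$$
Hence $F_t\le\Gamma_t$ for all $t\le n$. Changing measure and summing by parts, with the convention $\Lambda_p(n,n+1)=0$, gives
$$\mathbb P_p(\sigma>n)=\sum_{j=0}^nF_n(j)\big[\Lambda_p(n,j)-\Lambda_p(n,j+1)\big].$$
For $p\le q$ every bracket is nonnegative. Therefore
$$\mathbb P_p(\sigma>n)\le\mathbb P_p(\tau_G>n)\qquad\text{for all }p\le q.\tag{10}$$
Together with (3) and (9), this proves the upper bound.

*Achievability.* The random vector $(b_0,\dots,b_n)$ takes finitely many values. Fix a large integer $m$. For each value, having probability $w$, take $\lfloor mw\rfloor$ independent copies of its code from Proposition 1. Bring the number of copies up to $m$ using the code with $b_0=0$, whose symbols are zero and need no contacts. The direct sum satisfies (8). By (4) and (9), its rate tends to $R_n(G)$ as $m\to\infty$.

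*The limit.* By (9), $R_n(G)$ decreases in $n$, so it converges, and $C_n(G)$ has the same limit if $G_n\to0$. For a boundary rule, $\mathbb P_p(\tau=\infty)$ is nonincreasing in $p$. Thus $\mathbb P_p(\tau_G=\infty)=0$ for $p\ge q$, and
$$R(G)=\int_0^q\mathbb P_p(\tau_G=\infty)\,dp.\tag{11}$$
This completes the proof. ∎

The first consequence concerns a hard limit on the fan-out, as in [1].

**Corollary 1.** *For $1\le k\le d$, let $\varepsilon=(1-q)\sum_{j<k}B_j(d-1)$ be the probability that a given symbol of a $(d,k)$ MDS code is lost. Any code whose reads contact at most $d$ nodes and have $p_l\le\varepsilon$ has rate at most $k/d+\varepsilon$.*

*Proof.* Take $n=d-1$, $G_t=1$ for $t<n$, and $G_n=\sum_{j<k}B_j(n)$. Then $\Gamma_n(j)-\Gamma_n(j-1)=B_j(n)\mathbf 1\{j<k\}$, so $R_n(G)=k/d$. ∎

**Remark 2.** Suppose hot and cold symbols occupy fractions $w_h$ and $w_c$ of the storage and must meet profiles $G^h$ and $G^c$ that tend to zero. Applying (10) to each class shows that the limiting optimal rate is $w_hR(G^h)+w_cR(G^c)$. Coding the two classes jointly gains nothing.

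### Mean fan-out

For $T>0$, let $C(T)$ be the supremum of those $R$ for which there is a sequence of codes with rate at least $R$, with $\mathbb E_q[\nu]\le T$, and with $p_l\to0$. Write
$$v=q(1-q),\qquad \mathrm{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$

**Proposition 3.** *We have*
$$C(T)=\sup\Big\{R(G):\sum_{t\ge0}G_t\le T\Big\},\tag{12}$$
$$q-C(T)\ge\int_0^qe^{-T\,\mathrm{kl}(q,p)}\,dp.\tag{13}$$
*For fixed $q$ and $T\to\infty$,*
$$(1-o(1))\sqrt{\frac{\pi v}{2T}}\le q-C(T)\le(1+o(1))\sqrt{\frac{2v}{T}}.\tag{14}$$

*Proof.* Denote the right side of (12) by $C^*(T)$. We first prove (13) and (14) for $C^*$, and then show that $C=C^*$.

*Lower bound on the gap.* Suppose $\sum_t G_t\le T$, and write $\tau=\tau_G$, so that $\mathbb E_q\tau\le T$. For $0<p<q$, a change of measure, Jensen's inequality and Wald's identity give
$$\mathbb P_p(\tau<\infty)=\mathbb E_q\Lambda_p(\tau,J_\tau)\ge e^{-\mathbb E_q[\tau]\,\mathrm{kl}(q,p)}\ge e^{-T\,\mathrm{kl}(q,p)}.$$
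With (11), this proves (13) for $C^*$. Substitute $p=q-y/\sqrt T$ in the integral. Since $T\,\mathrm{kl}(q,p)\to y^2/(2v)$, Fatou's lemma gives the left inequality of (14).

*Upper bound on the gap.* For large $T$, put
$$x=\sqrt{v/(2T)},\quad a=q-x,\quad h=xT-1,\quad \tau=\min\{t:J_t\ge at+h\}.\tag{15}$$
The overshoot is less than one. Wald's identity therefore gives $x\,\mathbb E_q\min\{\tau,n\}\le h+1$ for all $n$, so $\mathbb E_q\tau\le T$.

For $0<p<a$, let $\theta_p$ be the positive root of $\ln(1-p+pe^\theta)=a\theta$. Then $e^{\theta_p(J_t-at)}$ is a $\mathbb P_p$-martingale, and hence $\mathbb P_p(\tau<\infty)\le e^{-h\theta_p}$.

Put $p=a-y/h$. Hoeffding's lemma gives $h\theta_p\ge8y$. For fixed $y$, a second-order expansion at $\theta=0$ gives $h\theta_p\to2y/v$ as $T\to\infty$. By dominated convergence,
$$\int_0^q\mathbb P_p(\tau<\infty)\,dp\le x+(1+o(1))\frac v{2h}=(1+o(1))\sqrt{\frac{2v}T}.\tag{16}$$
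Applying (10) and (11) to the profile $G_t=\mathbb P_q(\tau>t)$ gives the right inequality of (14).

*Equality.* The readers constructed in Proposition 2 have $\mathbb E_q\nu\le\sum_{t<n}G_t$ and $p_l\le(1-q)G_n$. Hence $C(T)\ge C^*(T)$.

For the reverse inequality, we show that giving up early does not help. More precisely, any sequence of readers with $\mathbb E_q\nu\le T$ and $\varepsilon=\mathbb P_q(\sigma=\infty)\to0$ satisfies
$$\limsup\int_0^q\mathbb P_p(\sigma=\infty)\,dp\le C^*(T).\tag{17}$$

Fix $\gamma>0$. By (16), there is a stopping time $\tau^\circ$ with $\mathbb E_q\tau^\circ<\infty$ and $\int_0^q\mathbb P_p(\tau^\circ<\infty)\,dp\le\gamma$. Let $\sigma'=\sigma$ when the reader succeeds. When it gives up, let $\sigma'$ be $\nu$ plus a copy of $\tau^\circ$ run on the subsequent trials. Then
$$\mathbb E_q\sigma'\le T':=T+\varepsilon\,\mathbb E_q\tau^\circ,\qquad \mathbb P_p(\sigma=\infty)\le\mathbb P_p(\sigma'=\infty)+\mathbb P_p(\tau^\circ<\infty).$$
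Let $G'_t=\mathbb P_q(\sigma'>t)$. The recursion for $\Gamma$ is homogeneous in $G$, so scaling $G'$ by $T/T'$ shows that $R(G')\le(T'/T)C^*(T)$. By (10) and (11),
$$\int_0^q\mathbb P_p(\sigma=\infty)\,dp\le\frac{T'}{T}\,C^*(T)+\gamma.$$
Letting $\varepsilon\to0$ and then $\gamma\to0$ proves (17). Finally, apply (3) to each code with $n$ larger than its number of nodes. Together with (17), this gives $C(T)\le C^*(T)$. ∎

**Remark 3.** By (14), as $\eta\to0$ the least mean number of contacts per degraded read at rate $q-\eta$ lies between
$$\Big(\frac\pi2-o(1)\Big)\frac{q(1-q)}{\eta^2}\qquad\text{and}\qquad(2+o(1))\frac{q(1-q)}{\eta^2}.$$
The boundary (15) is deterministic. Its codes therefore attain the upper bound for every individual symbol, not only on average.

### Reading only the data

Suppose now that the message consists of $K$ independent uniform symbols $W_1,\dots,W_K$, called files, and that only a uniformly chosen file is requested. We treat two settings.

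- A code is *systematic* if each file is one of the stored symbols. Reads are as before.
- For an arbitrary code, a read is *hedged* if it declares success only when the available nodes found determine the file and would still do so after removing any one of them. This is the spare node that lets a policy such as LL$(d,k)$ in [1] avoid a long queue. Here there is no home node, and $\nu$ and $\sigma$ count all contacts.

**Proposition 4.** *Consider a sequence of codes of rate at least $R>0$ whose file reads satisfy $\mathbb E_q\nu\le T$ and $\mathbb P_q(\sigma=\infty)\to0$.*

*(a) If the codes are systematic, then $q-R\ge R\,(q-C(T))$.*

*(b) If the reads are hedged, then $q-R\ge(R/q)(q-C(T))$.*

*In both settings, for fixed $q$ and $\eta\to0$, the least $T$ at rate $q-\eta$ is $\Theta(\eta^{-2})$.*

*Proof.* Let node $i$ store $\alpha_i$ symbols. Put
$$z(p)=\sum_i\big(\alpha_i-\mathbb E\,H(Y_i\mid Y_{A_p\setminus\{i\}})\big),\qquad g(p)=\mathbb P_p(\sigma<\infty),$$
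and let $\varepsilon=1-g(q)$. The files are independent, so $\varphi(q)\ge K(1-\varepsilon)$. By (1),
$$\frac1K\int_0^qz(p)\,dp=\frac{qM-\varphi(q)}{K}\le\frac{q-R}R+\varepsilon.\tag{18}$$

In case (a), each file that is determined without its home reduces by one the number of undetermined symbols at that home. Thus $z(p)\ge Kg(p)$.

In case (b), fix a set $A$. Let $F$ be the set of files determined by $Y_A$ and by every $Y_{A\setminus\{i\}}$. By the chain rule,
$$|F|=I(W_F;Y_A)=\sum_{i\in A}I(W_F;Y_i\mid Y_{\{j\in A:\,j<i\}})\le\sum_{i\in A}I(Y_{A\setminus\{i\}};Y_i).$$
The inequality holds because $W_F$ and the conditioning variables are functions of $Y_{A\setminus\{i\}}$. Now average over $A=A_p$. The event $\{i\in A_p\}$ is independent of $A_p\setminus\{i\}$, so $Kg(p)\le p\,z(p)\le q\,z(p)$ for $p\le q$.

Inequality (17) concerns only stopping times, so it applies to these readers too. It gives $\liminf\int_0^qg(p)\,dp\ge q-C(T)$. Substituting in (18) proves (a) and (b). By (13) and (14), $T=\Omega(\eta^{-2})$ in both cases.

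For the matching upper bound, use Proposition 1 with the boundary (15), and take the symbols of an information set as the files. A hedged read waits until $J_t\ge at+h+1$. Its mean number of contacts is at most $(h+2)/x=T+O(\sqrt T)$. ∎

### Download time

We finally place these codes in a queueing model like that of [1]. There are $N$ FIFO nodes, and requests arrive as a Poisson process of rate $\lambda N$. Availability is drawn independently for each request. The fragments of a request share one service time $\hat X=\delta+Z$, where $\delta>0$ is the startup time and $Z$ is phase-type. Service times are i.i.d. over requests and independent of everything else.

We assume that contacts take no time and that a node forms its linear combination at no extra cost. For our codes, $\hat X$ is then the time to send one symbol, which has the size of a file.

Fix $R<q$. By (16), there is a boundary (15) with finite $T$ whose codes have rate at least $R$ for every $n$. Put $\bar D=1+(1-q)T$. For $N\ge n+1$, store an independent copy of the code under each injective assignment of its nodes to the $N$ nodes. Files are requested uniformly, and lost requests generate no work.

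**Proposition 5.** *Under these assumptions, suppose $\lambda q\bar D\,\mathbb E[\hat X]<1$. Let $U$ be the stationary workload of an M/G/1 queue with arrival rate $\lambda q\bar D$ and service time $\hat X$. Choose $\theta>0$ with $\mathbb E e^{\theta U}<\infty$. For every $n$ and every $N\ge n+1$, the DSS is stable, and the stationary mean download time of a served request is at most*
$$\mathbb E[\hat X]+\theta^{-1}\ln\big(\bar D\,\mathbb E e^{\theta U}\big).$$
*The loss probability tends to zero as $n\to\infty$.*

*Proof.* Such a $\theta$ exists by the Pollaczek–Khinchine formula, since $\hat X$ has an exponential moment. Let $L$ be the number of nodes that serve a request. It equals $1$ if the home is available, $J_\tau$ after a successful degraded read, and $0$ otherwise. Wald's identity gives $\mathbb E L\le q+(1-q)qT=q\bar D$.

By symmetry, each node is an M/G/1 queue with arrival rate $\lambda\,\mathbb E L$. It is therefore stable, and its workload is stochastically at most $U$.

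A request is served with probability at least $q$, so $\mathbb E[L\mid\text{served}]\le\bar D$. Its set $S$ of serving nodes is independent of the workloads $U_i$ that it finds. Jensen's inequality gives
$$\exp\Big(\theta\,\mathbb E\big[\max_{i\in S}U_i\,\big|\,\text{served}\big]\Big)\le\mathbb E\Big[\sum_{i\in S}e^{\theta U_i}\,\Big|\,\text{served}\Big]\le\bar D\,\mathbb E e^{\theta U}.$$
The download time is $\hat X+\max_{i\in S}U_i$, which proves the bound. Finally, $p_l=(1-q)\mathbb P_q(\tau>n)\to0$. ∎

**Remark 4.** In the scheme of [1] with $k/d\ge R$, we have $p_l\ge(1-q)^d$, and stability requires $\lambda k\delta(1-p_l)\le1$. Its sustainable request rate is thus $O(1/\log(1/p_l))$ as $p_l\to0$. The request rate allowed by Proposition 5 does not depend on $p_l$.

## IV. Numerical results

Some boundaries give closed forms. For integers $m,h\ge1$, score $+1$ for each available node and $-m$ for each failed node, and stop when the score reaches $h$. There is no overshoot, so for $q>m/(m+1)$,
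$$\mathbb E_q\tau=\frac h{(m+1)q-m}.$$
For $p<m/(m+1)$ we have $\mathbb P_p(\tau<\infty)=y^h$, where $y<1$ solves $y=p+(1-p)y^{m+1}$. Equivalently, $1-p=1/(1+y+\dots+y^m)$. Integration by parts shows that, as $n\to\infty$, the rate (4) decreases to
$$1-h\int_0^1\frac{y^{h-1}}{1+y+\dots+y^m}\,dy.$$

*Example 1.* The first cold-file code in [1] is a $(4,2)$ MDS code, with rate $1/2$ and fan-out $4$. The choice $m=h=2$ gives rate at least
$$1-\ln3+\frac{\pi}{3\sqrt3}\approx0.506.$$
For every $q>2/3$, its loss vanishes as $n\to\infty$ and its mean fan-out is at most $q/(3q-2)$.

| $q$ | Loss of the $(4,2)$ scheme | Limiting mean fan-out for $m=h=2$ |
|---|---|---|
| 0.95 | 0.0005 | 1.12 |
| 0.90 | 0.0037 | 1.29 |
| 0.85 | 0.0120 | 1.55 |
| 0.80 | 0.0272 | 2 |
| 0.75 | 0.0508 | 3 |
| 0.70 | 0.0837 | 7 |

*Example 2.* The second cold-file code in [1] is a $(9,6)$ MDS code at $q=0.8$. It has rate $2/3$, contacts $9$ nodes and loses $8.56\%$ of the requests. The choice $m=3$, $h=5$ gives rate at least
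$$\frac72-\frac{5\pi}8-\frac54\ln2\approx0.670,$$
a mean fan-out of at most $6$, and a loss that vanishes as $n\to\infty$.

These examples compare storage, loss and contacts only. A degraded read of our codes moves more bytes than a read in [1], because each helper returns a symbol as large as the file.

## V. Conclusion

When failures are discovered by contacting nodes and every stored symbol must be readable, choosing a storage code reduces to choosing a stopping rule for Bernoulli trials. The reduction is exact as the loss probability vanishes. It shows that the MDS codes of [1] are essentially optimal under a hard limit on the fan-out, and it determines how much can be gained under a limit on the mean or on the tail.

Three questions remain open. First, our codes store $n!$ symbols per node over a large field, so they establish a limit rather than a practical design, and we do not know how far these parameters can be reduced. Second, our lower bounds count contacts. They do not cover a dispatcher that knows the failed nodes in advance, and they are not bounds on queueing delay. Third, we have not proved the order $\eta^{-2}$ for non-systematic codes in which only the files must be readable and reads are not hedged.
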